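# On the existence of solutions of equilibrium problems in nonreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Iusem, Kassay and Sosa characterized the solvability of pseudomonotone equilibrium problems in reflexive Banach spaces by a condition on sequences which diverge in norm. We remove reflexivity and keep their assumptions on the bifunction $f$. Suppose that the feasible set has Corson's property (C), as every closed convex subset of a separable or weakly compactly generated Banach space does. Then a solution exists if and only if every feasible sequence $\{x^n\}$ without weak cluster points admits a feasible $u$ with $f(x^n,u)\le 0$ for large $n$. Conversely, on every closed convex set without property (C) this criterion fails for some monotone bifunction. For quasimonotone or properly quasimonotone bifunctions, the condition remains sufficient if the feasible set is separable and $f$ is also continuous in its second argument. With nets in place of sequences, the sufficiency theorem and the characterization of Iusem, Kassay and Sosa hold in every Hausdorff topological vector space.

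**Keywords** Equilibrium problems · Convex feasibility problems · Property (C) · D-spaces

**Mathematics Subject Classification** 90C33 · 49J35 · 46B26

## 1 Introduction

Let $X$ be a real Hausdorff topological vector space, let $K\subset X$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. The *equilibrium problem* EP asks for $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Convex minimization, variational inequalities and saddle point problems are instances of it. The associated *convex feasibility problem* CFP asks for a point common to all the sets
$$L(y)=\{x\in K: f(y,x)\le0\},\qquad y\in K.$$

We start from the work of Iusem, Kassay and Sosa [15], which continues [16]. There, $h:K\to\mathbb R$ is called *pseudoconvex* if $h(z)\ge h(x)$ implies $h(y)\ge h(z)$ whenever $z=tx+(1-t)y$ with $t\in(0,1)$. The basic assumptions are the following.

- **P1** $f(x,x)=0$ for all $x\in K$.
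- **P2** Each $f(x,\cdot)$ is pseudoconvex and lower semicontinuous.
- **P3** Each $f(\cdot,y)$ is upper semicontinuous on every segment of $K$.

Four monotonicity conditions are considered. In the last three, $z=\sum_{i=1}^m\lambda_ix_i$ is an arbitrary convex combination of points of $K$.

- **P4\*** (pseudomonotonicity) $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **P4** (proper quasimonotonicity) $\min_i f(x_i,z)\le0$.
- **P4′** P4 holds, with strict inequality if $m\ge2$, the $x_i$ are distinct and the $\lambda_i$ are positive.
- **P4″** $\sum_i\lambda_if(x_i,z)\le0$.

Finally, when $X$ is normed, the existence condition is:

- **P5** If $\{x^n\}\subset K$ and $\|x^n\|\to\infty$, there is $u\in K$ with $f(x^n,u)\le0$ for large $n$.

Let $X$ be a reflexive Banach space and assume P1–P3. By Theorem 4.2 of [15], P4 and P5 imply that EP is solvable. By Theorem 4.3 of [15], under any of P4\*, P4′, P4″, the problem is solvable if and only if P5 holds.

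Related results weaken the assumptions on $f$, but retain a source of compactness. Coercivity conditions for pseudomonotone or quasimonotone problems in reflexive spaces appear in Daniilidis and Hadjisavvas [12], Bianchi and Pini [2], Castellani and Giuli [8], and Cotrina and García [10]. The last two papers replace P3 by an upper sign property and allow $u$ to vary with $n$. Fakhar, Hajisharifi and Soltani [14] treat normed spaces whose unit ball is sequentially compact for a coarser topology. In general spaces, one usually requires $f(\cdot,u)<0$ outside a compact set for some $u$ [3, 5], or compactness of some $L(y)$, as in Cotrina and Svensson [11]. Such hypotheses confine the solutions of EP, or those of CFP, to a compact set, so they are not necessary for existence. Characterizations of a different kind, through recursive transfer continuity, were given by Tian [20].

Reflexivity cannot simply be deleted from the theorems of [15]. Every nonreflexive Banach space carries a continuous linear functional $\ell$ with no minimum on the unit ball [17], and on that ball $f(x,y)=\ell(y-x)$ satisfies P5 vacuously. However, in a reflexive space the sequences which diverge in norm are exactly those with no weakly convergent subsequence. We show that, when P5 is read in this way, the characterization extends far beyond reflexive spaces, and we determine exactly how far. Under P1–P3 we prove the following.

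1. If $K$ has Corson's property (C) and one of P4\*, P4′, P4″ holds, then this form of P5 is necessary and sufficient for solvability. It is even enough to test sequences with no weak cluster point (Theorem 4.3). This covers all closed convex subsets of $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$.
2. If $K$ lacks property (C), the criterion fails for some monotone bifunction on that same $K$ (Theorem 4.5).
3. If $K$ is separable and each $f(x,\cdot)$ is continuous, then sufficiency holds under P4, and also under quasimonotonicity (Theorem 4.2).
4. With nets in place of sequences, both theorems of [15] hold in every Hausdorff topological vector space (Theorem 4.6).

The usual proof solves the problem on the intersection of $K$ with large balls. In our setting these truncated problems may have no solutions. Instead, assuming that EP is unsolvable, we construct a weakly continuous vector field on $K$ and use its resolvents to produce a sequence which violates the condition. The terms of this sequence are selected by means of a covering theorem of Buzyakova [7]. As far as we know, that theorem has not been applied to equilibrium problems before.

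Section 2 presents our assumptions and relates them to those above. Section 3 compares EP with CFP and constructs the vector field. Section 4 contains the existence theorems and the counterexamples.

## 2 The new assumptions and their connection with P4 and P5

Two consequences of P1 and P2 will be used throughout. First, $L(x)$ is closed and convex and contains $x$, because pseudoconvex functions are quasiconvex. Second,
$$f(x,a)<0,\quad f(x,b)\le0,\quad t\in(0,1]\quad\Longrightarrow\quad f(x,ta+(1-t)b)<0. \tag{1}$$
Indeed, a nonnegative value at a point strictly between $a$ and $b$ would be at least $f(x,b)$, and pseudoconvexity would give $f(x,a)\ge0$.

For $x\in K$ we define the cones
$$R(x)=\{d\in X: x+td\in L(x)\text{ for some }t>0\},$$
$$R^-(x)=\{d\in X: x+td\in K\text{ and }f(x,x+td)<0\text{ for some }t>0\}.$$

**Lemma 2.1** *Under P1 and P2, $R(x)$ is a convex cone containing $0$, $R^-(x)+R(x)\subset R^-(x)\subset R(x)$, and $0\notin R^-(x)$. If $u\in K$ and $x-u\in R^-(x)$, then $f(x,u)>0$.*

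*Proof* For $t_1,t_2>0$, the point $x+\frac{t_1t_2}{t_1+t_2}(d_1+d_2)$ is a convex combination, with positive weights, of $x+t_1d_1$ and $x+t_2d_2$. The statements on sums therefore follow from the convexity of $L(x)$ and from (1). P1 gives $0\in R(x)\setminus R^-(x)$. Finally, if $x-u\in R^-(x)$ and $f(x,u)\le0$, then $u-x\in R(x)$, and adding the two vectors gives $0\in R^-(x)$, which is impossible. ∎

We will need only two monotonicity conditions, each involving a single segment.

- **P4a** If $f(y,x)>0$, then $f(x,z)<0$ for some $z\in[x,y]$.
- **P4b** $\min\{f(x,z),f(y,z)\}\le0$ for all $x,y\in K$ and $z\in[x,y]$.

Under P4a, $f(y,x)>0$ implies $y-x\in R^-(x)$. Under P4b and P2, $f(y,x)>0$ implies $y-x\in R(x)$: the points of $[x,y]$ near $x$ lie outside the closed set $L(y)$, and hence in $L(x)$.

Recall that $f$ is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$, and *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.

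**Proposition 2.2** *Assume P1 and P2. Each of P4\*, P4′, P4″ implies P4a, P4a implies P4, and P4 implies P4b. Quasimonotonicity also implies P4b.*

*Proof* Let $f(y,x)>0$, so that $x\ne y$. Under P4\* we have $f(x,y)<0$. By lower semicontinuity there is $z$ strictly between $x$ and $y$ with $f(y,z)>0$. Either P4′ or P4″ then gives $f(x,z)<0$. Thus P4a holds in all three cases.

Assume P4a, and suppose that $z=\sum_i\lambda_ix_i$ is a convex combination with $f(x_i,z)>0$ for all $i$. Then $x_i-z\in R^-(z)$ for all $i$. Hence $0=\sum_i\lambda_i(x_i-z)\in R^-(z)$, contrary to Lemma 2.1. This proves P4, of which P4b is the case $m=2$.

If $f$ is quasimonotone, then $y\in L(x)$ or $x\in L(y)$. So one of these two convex sets contains $[x,y]$. ∎

We turn to the variants of P5. In the first two, $X$ is a Banach space.

- **P5′** If $\{x^n\}\subset K$ has no weakly convergent subsequence, there is $u\in K$ with $f(x^n,u)\le0$ for large $n$.
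- **P5″** If $\{x^n\}\subset K$ has no weak cluster point, there is $u\in K$ with $f(x^n,u)\le0$ for large $n$.
- **P5n** If a net $\{x^\alpha\}\subset K$ has no cluster point, there is $u\in K$ with $f(x^\alpha,u)\le0$ eventually.

A weak cluster point of a sequence is a point each of whose weak neighborhoods contains $x^n$ for infinitely many $n$. Clearly P5′ implies P5″. Conditions on sequences which leave every compact set are classical in the $\sigma$-compact setting; see Border [4].

In a Banach space we write $K_n=\{x\in K:\|x\|\le n\}$. Since closed convex sets are weakly closed, P2 and P3 mean the same for the norm and the weak topologies.

**Proposition 2.3** *Let $X$ be a reflexive Banach space. Then P5 is equivalent to P5′. Under P1 and P2, it also implies P5n for the weak topology.*

*Proof* Weakly convergent sequences are bounded, and bounded sequences in $X$ have weakly convergent subsequences. This gives the first claim.

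For the second, consider the $n$ for which $K_n\neq\emptyset$. Suppose that, for each of them, no point of $K_n$ belongs to all the sets $L(x)$ with $x\in K\setminus K_n$. By weak compactness there are finite sets $F_n\subset K\setminus K_n$ with $K_n\cap\bigcap_{x\in F_n}L(x)=\emptyset$. Listing the sets $F_n$ one after another gives a sequence which violates P5. Hence there are $n$ and $u\in K$ with $f(x,u)\le0$ for all $x\in K\setminus K_n$. A net without weak cluster points eventually stays outside the weakly compact set $K_n$, and P5n follows. ∎

**Definition 2.4** A closed convex subset $K$ of a Banach space has *property (C)* if every family of closed convex subsets of $K$ with empty intersection has a countable subfamily with empty intersection.

This property was introduced by Corson [9] and studied by Pol [18]. It passes to closed convex subsets, and it holds whenever $K$ is Lindelöf in the weak topology. In particular, it holds if $K$ is separable, if $X$ is reflexive, and more generally if $X$ is weakly compactly generated [19].

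## 3 Equilibrium problems and convex feasibility problems

The first two results of this section hold in any Hausdorff topological vector space. The case $s=0$ of the next lemma says that a failure of P4 produces a solution of EP. For quasimonotone problems this idea is due to Aussel and Hadjisavvas [1]; see also [2, 8].

**Lemma 3.1** *Assume P1–P3 and P4b. Let $x,w\in K$ satisfy $f(x,w)<0$, and put $v_t=x+t(w-x)$. Suppose that*
$$x=su+\sum_{i=1}^m s_iy_i$$
*is a convex combination of points of $K$, where $m\ge0$ and $f(y_i,x)>0$ for all $i$. Then $s>0$, and $f(v_t,u)>0$ for all small $t>0$.*

*Proof* By P3 and P2, for all small $t\in(0,1)$ the point $v=v_t$ satisfies $f(v,w)<0$ and $f(y_i,v)>0$ for all $i$. Therefore $v-x=\frac t{1-t}(w-v)\in R^-(v)$ and, by P4b, $y_i-v\in R(v)$. Lemma 2.1 gives
$$s(v-u)=(v-x)+\sum_{i=1}^m s_i(y_i-v)\in R^-(v).$$
By the same lemma, $s>0$ and $f(v,u)>0$. ∎

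**Proposition 3.2** *Under P1–P3 and P4b, every solution of CFP solves EP. Under P1–P3 and P4a, the two problems have the same solutions.*

*Proof* If $x$ does not solve EP, Lemma 3.1 with $m=0$ and $u=x$ shows that $x$ does not solve CFP. (This inclusion is Lemma 3.2 of [15].) If $x$ does not solve CFP, then P4a shows that it does not solve EP. ∎

For the rest of this section $X$ is a Banach space. A *cut* is a triple $(y,\ell,a)\in K\times X^*\times\mathbb R$ with $\|\ell\|=1$ and $\ell\le a$ on $L(y)$. It *removes* $x\in K$ if $\ell(x)>a$, in which case $f(y,x)>0$. Conversely, if $f(y,x)>0$, the Hahn–Banach theorem gives a cut with first entry $y$ which removes $x$.

A sequence of cuts $(y_i,\ell_i,a_i)$ is *exhaustive* if for each $x\in K$ there is $j$ with $\ell_j(x)>a_j$ and $y_j-x\in R^-(x)$. Repetitions are allowed.

**Lemma 3.3** *Assume P1–P3, and suppose that EP has no solution. An exhaustive sequence of cuts exists in each of the following cases:*

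(a) *$K$ has property (C) and P4a holds;*

(b) *$K$ is separable, each $f(x,\cdot)$ is norm continuous, and P4b holds.*

*Proof* (a) By Proposition 3.2, CFP has no solution, so every point of $K$ is removed by some cut. Thus the closed convex sets $K\cap\{\ell\le a\}$, indexed by all cuts, have empty intersection. By property (C), countably many cuts suffice to remove all points. If $(y_j,\ell_j,a_j)$ removes $x$, then $f(y_j,x)>0$, and P4a gives $y_j-x\in R^-(x)$.

(b) Fix a countable base $\mathcal B$ for the norm topology of $K$. For $B\in\mathcal B$, consider the open sets $K\cap\{\ell>a\}$ given by the cuts $(y,\ell,a)$ with $y\in B$. Since $K$ is second countable, countably many of them have the same union. Collect the corresponding cuts, for all $B\in\mathcal B$, in one sequence.

Given $x\in K$, take $w$ with $f(x,w)<0$. Lemma 3.1, with $m=0$ and $u=x$, yields $y$ strictly between $x$ and $w$ with $f(y,x)>0$. By (1), $f(x,y)<0$. By continuity, $f(x,\cdot)<0$ on some $B\in\mathcal B$ containing $y$. A cut with first entry $y$ removes $x$, and therefore so does a selected cut with $y_j\in B$. Since $f(x,y_j)<0$, we have $y_j-x\in R^-(x)$. ∎

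The next lemma is the main step. Barycentric maps of the kind used in its proof are familiar from Browder [6]; see also [11, Proposition 3.1]. Here they are used to invert a weakly continuous map on a noncompact set.

**Lemma 3.4** *Assume P1, P2 and P4b, and suppose that an exhaustive sequence of cuts exists. Then there is a map $A:K\to X$ such that:*

(i) *$A$ is continuous from the weak topology to the weak topology;*

(ii) *$-A(x)\in R^-(x)$, and in particular $A(x)\ne0$, for all $x\in K$;*

(iii) *for all $u\in K$ and $\lambda>0$ there is $x\in K$ with $x+\lambda A(x)=u$, and every such $x$ satisfies $f(x,u)>0$.*

*Proof* Let $(y_i,\ell_i,a_i)_{i\ge1}$ be exhaustive. Put
$$c_i=\frac{2^{-i}}{1+\|y_i\|},\qquad \varphi_i(x)=c_i\min\{1,\max\{0,\ell_i(x)-a_i\}\},$$
$$\Phi(x)=\sum_i\varphi_i(x),\qquad b(x)=\sum_i\varphi_i(x)y_i,\qquad A(x)=\Phi(x)x-b(x).$$

(i) Each $\varphi_i$ is weakly continuous, and both series converge uniformly on $K$. Hence $\Phi:K\to[0,1]$ is weakly continuous and $b$ is weak-to-norm continuous. This proves (i).

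(ii) Fix $x$ and let $I=\{i:\ell_i(x)>a_i\}$, so that $-A(x)=\sum_{i\in I}\varphi_i(x)(y_i-x)$. For $i\in I$ put $\delta_i=\ell_i(x)-a_i$. Since $y_i\in L(y_i)$, we have $\ell_i(y_i)\le a_i$, and so $0<\delta_i\le\|x-y_i\|$. Define
$$t_i=\frac{\delta_i}{2\|x-y_i\|},\qquad z_i=x+t_i(y_i-x)\in[x,y_i].$$
Then $\ell_i(z_i)\ge a_i+\delta_i/2$, so $z_i\notin L(y_i)$. By P4b, $z_i\in L(x)$. The numbers $\mu_i=\varphi_i(x)/t_i$ are positive and summable, because $\mu_i\le2c_i\|x-y_i\|$.

Choose $j\in I$ with $y_j-x\in R^-(x)$, and put $J=I\setminus\{j\}$ and $\mu=1+\sum_{i\in J}\mu_i$. The point
$$x+\frac1\mu\sum_{i\in J}\varphi_i(x)(y_i-x)=x+\sum_{i\in J}\frac{\mu_i}{\mu}(z_i-x)$$
is a norm limit of convex combinations of $x$ and the $z_i$, so it lies in $L(x)$. Thus $\sum_{i\in J}\varphi_i(x)(y_i-x)\in R(x)$. Adding $\varphi_j(x)(y_j-x)\in R^-(x)$ and using Lemma 2.1, we obtain (ii).

(iii) Consider
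$$\Psi(x)=\frac{u+\lambda b(x)}{1+\lambda\Phi(x)}.$$
This point is a limit of convex combinations of $u$ and the $y_i$, so $\Psi$ maps $K$ into $K$. The map $\Psi$ is norm continuous. The values of $b$ lie in $\{\sum_is_iy_i:0\le s_i\le c_i\}$, which is norm compact as a continuous image of $\prod_i[0,c_i]$. Hence $\Psi(K)$ is relatively norm compact. Schauder's theorem gives $x=\Psi(x)$, that is, $x+\lambda A(x)=u$.

For any solution of this equation, $x-u=-\lambda A(x)\in R^-(x)$. So $f(x,u)>0$ by Lemma 2.1. ∎

## 4 Existence results

Until Theorem 4.6, $X$ is a Banach space.

A topological space $Y$ is a *D-space* [13] if, whenever an open neighborhood $N(y)$ is assigned to each $y\in Y$, there is a closed discrete set $E\subset Y$ with $Y=\bigcup_{e\in E}N(e)$. Buzyakova [7] proved that, for a compact Hausdorff space $Z$, every subspace of $C(Z)$ with the topology of pointwise convergence is a D-space. We use the following case.

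**Lemma 4.1** ([7]) *Every subset $Y$ of a Banach space is a D-space in the weak topology.*

*Proof* Take for $Z$ the unit ball of $X^*$ with the weak\* topology. Evaluation embeds $X$, with its weak topology, in $C(Z)$ with the pointwise topology. ∎

For separable $Y$ there is a short standard argument, which we include for convenience. Let $\{B_k\}$ be a countable base of the norm topology of $Y$, and let $k(y)$ be the least $k$ with $y\in B_k\subset N(y)$. As long as possible, choose $e_j\notin\bigcup_{i<j}N(e_i)$ with $k(e_j)$ minimal. The numbers $k(e_j)$ are distinct, so every point is covered at some finite stage. Since $N(e_i)$ contains no $e_j$ with $j>i$, the set $\{e_j\}$ is weakly closed and discrete in $Y$.

**Theorem 4.2** *Let $X$ be a Banach space, and assume P1–P3 and P5″. Then EP has a solution in each of the following cases:*

(a) *$K$ has property (C) and P4a holds;*

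(b) *$K$ is separable, each $f(x,\cdot)$ is norm continuous, and P4b holds (for instance, $f$ is quasimonotone or satisfies P4).*

*Proof* In both cases $K$ has property (C) and P4b holds. Suppose that EP has no solution. Lemmas 3.3 and 3.4 provide the map $A$. For $n\ge1$ put
$$G_n(x)=x+n^2A(x),$$
a weak-to-weak continuous map from $K$ to $X$. For each $e\in K_n$, use Lemma 3.4(iii) to choose $x_n(e)\in K$ with
$$G_n(x_n(e))=e,\qquad f(x_n(e),e)>0. \tag{2}$$

*Step 1: construction of a sequence.* By (2), the set $K_n\setminus L(x_n(e))$ is a weakly open neighborhood of $e$ in $K_n$. Lemma 4.1 gives a weakly closed and discrete set $E_n\subset K_n$ such that
$$K_n\cap\bigcap_{e\in E_n}L(x_n(e))=\emptyset. \tag{3}$$
By property (C), we may replace $E_n$ by a countable subset for which (3) still holds. This subset is again weakly closed and discrete.

The set $\Lambda=\{(n,e):n\ge1,\ e\in E_n\}$ is countable, and it is infinite because $E_n\ne\emptyset$ whenever $K_n\ne\emptyset$. Enumerate $\Lambda$ without repetitions, and let $\{x^k\}$ be the corresponding sequence of points $x_n(e)$.

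Take any $u\in K$. By (3), for each $n\ge\|u\|$ there is $e\in E_n$ with $f(x_n(e),u)>0$. Consequently,
$$\text{for every }u\in K,\quad f(x^k,u)>0\ \text{ for infinitely many }k. \tag{4}$$

*Step 2: the sequence has no weak cluster point.* Such a point would lie in $K$. So fix $z\in K$. Since $A(z)\neq0$, there are $\ell\in X^*$ with $\|\ell\|=1$ and $\delta>0$ such that $\ell(A(z))>\delta$. The set
$$V_0=\{x\in K:\ \ell(A(x))>\delta,\ \ \ell(x)>\ell(z)-1\}$$
is a weak neighborhood of $z$ in $K$. If $(n,e)\in\Lambda$ and $x=x_n(e)\in V_0$, then (2) gives
$$n^2\delta<n^2\ell(A(x))=\ell(e)-\ell(x)<n+\|z\|+1.$$
Hence $n\le n_0$, for some $n_0$ which does not depend on $(n,e)$.

Since $K_n$ is weakly closed in $X$, so is $E_n$. As $E_n$ is also discrete, for each $n\le n_0$ the point $G_n(z)$ has a weak neighborhood $W_n$ in $X$ containing at most one point of $E_n$. Put
$$V=V_0\cap\bigcap_{n\le n_0}G_n^{-1}(W_n).$$
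This is a weak neighborhood of $z$ in $K$. If $(n,e)\in\Lambda$ and $x_n(e)\in V$, then $n\le n_0$ and $e=G_n(x_n(e))\in W_n\cap E_n$. Thus $x^k\in V$ for at most $n_0$ indices $k$, and $z$ is not a weak cluster point.

Together with (4), this contradicts P5″. ∎

We can now prove the main result.

**Theorem 4.3** *Let $X$ be a Banach space and let $K$ have property (C). Assume P1–P3 and P4a; the latter holds under any of P4\*, P4′, P4″. Then the following are equivalent:*

(i) *EP has a solution;*

(ii) *P5′ holds;*

(iii) *P5″ holds.*

*Proof* If $u$ solves EP, it solves CFP by Proposition 3.2. Then $f(x,u)\le0$ for all $x\in K$, and P5′ holds. We have already noted that P5′ implies P5″. Finally, (iii) implies (i) by Theorem 4.2(a). ∎

When $X$ is reflexive, property (C) is automatic and P5′ is P5. So Theorem 4.3 of [15] is the reflexive case of the equivalence between (i) and (ii).

Here are two applications. An operator $T:K\to X^*$ is called hemicontinuous if its restriction to each segment is weak\* continuous. It is called quasimonotone or pseudomonotone if $f(x,y)=\langle Tx,y-x\rangle$ is.

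**Corollary 4.4** (i) *Let $K$ be separable and let $T:K\to X^*$ be hemicontinuous and quasimonotone. Suppose that for each $\{x^n\}\subset K$ without weak cluster points there is $u\in K$ with $\langle Tx^n,x^n-u\rangle\ge0$ for large $n$. Then some $x\in K$ satisfies $\langle Tx,y-x\rangle\ge0$ for all $y\in K$. If $T$ is pseudomonotone, the condition is also necessary.*

(ii) *Let $P$ and $Q$ be nonempty closed convex subsets of separable Banach spaces. Let $H:P\times Q\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then $H$ has a saddle point if and only if, for each sequence $\{(p^n,q^n)\}\subset P\times Q$ without weak cluster points, there is $(p,q)\in P\times Q$ with $H(p,q^n)\le H(p^n,q)$ for large $n$.*

*Proof* For (i), apply Theorems 4.2(b) and 4.3 to $f(x,y)=\langle Tx,y-x\rangle$. For (ii), take $K=P\times Q$ and $f((p,q),(p',q'))=H(p',q)-H(p,q')$. This bifunction is antisymmetric, and it is convex and lower semicontinuous in its second argument. Hence it satisfies P1–P3 and P4\*. The solutions of EP are the saddle points of $H$, and Theorem 4.3 applies. ∎

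Some restriction on $K$ is needed in Theorem 4.3, even for linear monotone variational inequalities. The following example is Wald's game of choosing the larger number [21], played on the first uncountable ordinal $\omega_1$.

*Example 1* Let $X=\ell^1(\omega_1)$, let $K=\{x\ge0:\sum_\alpha x_\alpha=1\}$, and put
$$f(x,y)=\sum_{\alpha,\beta}\operatorname{sgn}(\alpha-\beta)\,x_\alpha y_\beta,$$
where $\operatorname{sgn}(\alpha-\beta)$ is $1$, $0$ or $-1$ according as $\alpha>\beta$, $\alpha=\beta$ or $\alpha<\beta$. This is a bounded antisymmetric bilinear form, so P1–P3 and P4\* hold. Given a sequence $\{x^n\}\subset K$, some $\beta<\omega_1$ exceeds all elements of the supports of all the $x^n$. The unit vector $e_\beta$ then satisfies $f(x^n,e_\beta)=-1$ for all $n$. Hence P5′ holds. Taking constant sequences, we see that EP has no solution.

In fact, property (C) is exactly the restriction needed.

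**Theorem 4.5** *For a nonempty closed convex subset $K$ of a Banach space, the following are equivalent:*

(i) *$K$ has property (C);*

(ii) *EP is solvable for every $f:K\times K\to\mathbb R$ satisfying P1–P3, P4a and P5″;*

(iii) *EP is solvable for every bounded monotone $f:K\times K\to\mathbb R$ which satisfies P1, P2 and P5′ and is norm upper semicontinuous in its first argument.*

*Proof* Theorem 4.2 shows that (i) implies (ii). Monotone bifunctions satisfy P4\*, so (ii) implies (iii). Suppose now that (i) fails. We construct a bifunction which disproves (iii).

*Step 1: a chain of convex sets.* We use the standard construction of free sequences. As (C) fails, there is a family $\mathcal C$ of nonempty closed convex subsets of $K$ which is closed under countable intersections and has empty intersection. Every separable set $M\subset K$ is disjoint from some member of $\mathcal C$, because the cover $\{M\setminus C:C\in\mathcal C\}$ has a countable subcover.

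By recursion on $\alpha<\omega_1$, choose $p_\alpha\in K\cap\bigcap_{\beta<\alpha}C_\beta$, and then $C_\alpha\in\mathcal C$ disjoint from $M_\alpha=\overline{\operatorname{co}}\{p_\beta:\beta\le\alpha\}$. The sets
$$D_\alpha=\overline{\operatorname{co}}\{p_\beta:\alpha<\beta<\omega_1\}\subset C_\alpha$$
are nonempty, closed and convex, and they decrease with $\alpha$. Each point of $D_0$ is a norm limit of a sequence of convex combinations of the $p_\beta$. It therefore lies in some $M_\alpha$, and so not in $D_\alpha$. Thus $\bigcap_\alpha D_\alpha=\emptyset$.

*Step 2: the bifunction.* For $x\in K$ let $\rho(x)$ be the least $\alpha$ with $x\notin D_\alpha$. Put $\Gamma_\alpha=K\cap\bigcap_{\beta<\alpha}D_\beta$. Then $D_\alpha=\{\rho>\alpha\}$ and $\Gamma_\alpha=\{\rho\ge\alpha\}$. The functions $g_\alpha=\operatorname{dist}(\cdot,D_\alpha)$ and $h_\alpha=\operatorname{dist}(\cdot,\Gamma_\alpha)$ are convex and continuous. For $x,y\in K$ and $\alpha=\rho(x)$, define
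$$f(x,y)=\begin{cases}-2&\text{if }\rho(y)>\alpha,\\[4pt] \dfrac{g_\alpha(y)-g_\alpha(x)}{g_\alpha(y)+g_\alpha(x)}&\text{if }\rho(y)=\alpha,\\[10pt] 1+\dfrac{h_\alpha(y)}{1+h_\alpha(y)}&\text{if }\rho(y)<\alpha.\end{cases}$$
The values in the second case lie in $(-1,1)$, and those in the third lie in $(1,2)$. So $f$ is bounded, and P1 holds. The sum $f(x,y)+f(y,x)$ is zero if $\rho(x)=\rho(y)$ and negative otherwise. Hence $f$ is monotone.

*Step 3: P2.* Fix $x$, and let $\alpha=\rho(x)$ and $F=f(x,\cdot)$. Every nonempty sublevel set of $F$ is either $\Gamma_\alpha$, or $K$, or has the form $\Gamma_\alpha\cap\{g_\alpha\le r\}$ or $K\cap\{h_\alpha\le r\}$ with $r\ge0$. So $F$ is lower semicontinuous.

If $F$ were not pseudoconvex, there would be $a,b\in K$ and $z$ strictly between them with $F(a)\le F(z)$ and $F(b)<F(z)$. In particular $F(z)>-2$, so $\rho(z)\le\alpha$. If $\rho(z)=\alpha$, then $a,b\in\Gamma_\alpha$, where $F$ is a strictly increasing function of $g_\alpha$. This gives $g_\alpha(a)\le g_\alpha(z)$ and $g_\alpha(b)<g_\alpha(z)$, contradicting the convexity of $g_\alpha$. If $\rho(z)<\alpha$, we get $h_\alpha(a)\le h_\alpha(z)$ and $h_\alpha(b)<h_\alpha(z)$, contradicting the convexity of $h_\alpha$.

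*Step 4: upper semicontinuity.* Fix $x,y\in K$ and let $\alpha=\rho(x)$. Since $D_\alpha$ is closed, $\rho(x')\le\alpha$ for all $x'\in K$ near $x$. The function $f(\cdot,y)$ is continuous on $\{\rho=\alpha\}$. It thus suffices to show that $f(x',y)\le f(x,y)$ whenever $\beta=\rho(x')<\alpha$.

If $\rho(y)\ge\alpha$, then $f(x',y)=-2$. If $\beta\le\rho(y)<\alpha$, then $f(x',y)<1<f(x,y)$. If $\rho(y)<\beta$, the inequality follows from $h_\beta\le h_\alpha$.

*Step 5: conclusion.* Given any sequence $\{x^n\}\subset K$, put $\alpha=\sup_n\rho(x^n)<\omega_1$ and take $u\in D_\alpha$. Then $f(x^n,u)=-2$ for all $n$. So P5′ holds, and constant sequences show that EP has no solution. ∎

By Theorem 4.5, sequences are not enough beyond property (C). Our last theorem shows that nets always are. Its sufficiency part needs only P4b.

**Theorem 4.6** *Let $X$ be any real Hausdorff topological vector space, and assume P1–P3.*

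(i) *If P4b and P5n hold, then EP has a solution.*

(ii) *If P4a holds, then EP has a solution if and only if P5n holds.*

*Proof* (i) Suppose that EP has no solution. By Proposition 3.2, for each $z\in K$ there is $y_z\in K$ with $z\notin L(y_z)$. Since $K$ is completely regular, there is a continuous $\varphi_z:K\to[0,1]$ with $\varphi_z(z)=1$ which vanishes on $L(y_z)$. For a finite set $F\subset K$ put $\Phi_F=\sum_{z\in F}\varphi_z$. We claim that for each such $F$ and each $u\in K$ there is $v_{F,u}\in K$ with
$$\Phi_F(v_{F,u})<\tfrac12,\qquad f(v_{F,u},u)>0. \tag{5}$$

Apply Brouwer's theorem on the polytope $\operatorname{co}(\{u\}\cup\{y_z:z\in F\})$. For each $k\ge1$ it gives a point $x_k$ of this polytope with
$$x_k=\frac{k^{-1}u+\sum_{z\in F}\varphi_z(x_k)y_z}{k^{-1}+\Phi_F(x_k)}. \tag{6}$$
Suppose that $\Phi_F(x_k)\ge\frac12$ for all $k$. Then a limit point $x$ of $\{x_k\}$ is a convex combination of those $y_z$ for which $\varphi_z(x)>0$, and these satisfy $f(y_z,x)>0$. Since $x$ does not solve EP, this contradicts the conclusion $s>0$ of Lemma 3.1.

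So $\Phi_F(x_k)<\frac12$ for some $k$. The point $x_k$ does not solve EP either. Applied to the convex combination (6), with its zero terms omitted, Lemma 3.1 gives points $v$ arbitrarily close to $x_k$ with $f(v,u)>0$. As $\Phi_F$ is continuous, (5) follows.

Direct the pairs $(F,u)$ by inclusion of their first components. By (5), the neighborhood $\{\varphi_z>\frac12\}$ of a point $z\in K$ contains no $v_{F,u}$ with $z\in F$. Hence the net $\{v_{F,u}\}$ has no cluster point. On the other hand, for each fixed $u$ the indices $(F,u)$ are cofinal, and $f(v_{F,u},u)>0$ at all of them. This contradicts P5n.

(ii) Sufficiency follows from (i) and Proposition 2.2. Conversely, a solution of EP solves CFP by Proposition 3.2, so it serves as $u$ for every net. ∎

In view of Proposition 2.3, Theorem 4.2 of [15] follows from Theorem 4.6(i), applied to a reflexive space with its weak topology.

One case is left open. We do not know whether P1–P4 and P5″ imply solvability on every set with property (C). Theorem 4.2 gives this when P4 is strengthened to P4a, or when $K$ is separable and each $f(x,\cdot)$ is continuous.
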